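# The Price of Adding Horospherically Convex Losses: Tight Curvature Dependent Regret Bounds on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian online gradient descent has curvature-independent regret on horospherically convex (h-convex) losses. We show that no first-order algorithm extends this guarantee to a sum of two such losses, and we determine the exact price. Let $\zeta=D\sqrt\kappa$, where $D$ is the diameter of the decision set and $-\kappa$ bounds the curvature from below. On hyperbolic spaces and on symmetric positive definite (SPD) matrices, the worst-case minimax regret for averages of $L$-Lipschitz h-convex losses is $\Theta(LD(\sqrt T+\min\{T,\zeta\}))$. For Fréchet-mean-type losses, $\log T$ replaces $\sqrt T$. Curvature is therefore unavoidable but additive, whereas it is multiplicative for geodesically convex losses. The obstruction persists when the loss is one fixed weighted Tyler objective on $2\times2$ matrices, even for randomized methods with exact derivatives of any fixed order. The query complexity of that problem at small constant relative accuracy is $\Theta(\zeta/\log\zeta)$.

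## I. Introduction

Many estimation problems become convex once their domain is given a suitable Riemannian metric. Robust covariance estimation and the averaging of SPD matrices are standard examples, and both live on Hadamard manifolds. When data arrive sequentially, a learner commits to a point, receives feedback about a loss, and is judged by its regret against the best fixed point.

Curvature makes this harder. For geodesically convex (g-convex) losses, Riemannian online gradient descent (ROGD) has regret $O(LD\sqrt{(1+\zeta)T})$ [5], [6]. Sahinoglu and Shahrampour [1] removed $\zeta$ for h-convex losses, and obtained curvature-free logarithmic regret for strongly h-convex losses.

However, h-convexity is not preserved by addition [2]. The guarantees of [1] cover Tyler's estimator and the Fréchet mean with one sample per round. They do not cover the gradient of a mini-batch, or of a loss with a regularizer. We ask whether this restriction can be lifted. Call a convex combination of h-convex functions a *mixture*.

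- Section II sets up the problem and proves a geometric lemma about the squared distance on symmetric spaces.
- Section III shows that a second component of weight $\delta$ forces regret $\Omega(LD(\sqrt T+\min\{T,\zeta/\log(1/\delta)\}))$. This is tight for every $\delta\le 1/4$ on hyperbolic space. For arbitrary mixtures on any symmetric Hadamard manifold, ROGD with a damped step-size has regret at most $LD(\sqrt T+\zeta)$. Strongly h-convex components are treated in parallel.
- Section IV shows that a fixed weighted Tyler objective requires $\Omega(\zeta/\log(p\zeta))$ exact queries of order $p$, even with randomization. A matching first-order method shows that the logarithm cannot be removed.

### A. Literature Review

**Horospherical Convexity.** The class was introduced by Criscitiello and Kim [2] and Goodwin et al. [3]. Both obtain curvature-free rates for sums by accessing the summands separately, through Fréchet means or incremental steps. The distributed extension [4] of [1] also uses separate subgradients. Our lower bounds show that the gradient of the sum cannot replace this access. To our knowledge, the best earlier regret guarantee for ROGD on mixtures was the g-convex one.

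**Lower Bounds under Negative Curvature.** Hamilton and Moitra [7] showed that $\Omega(\zeta)$ noisy gradients are needed on the hyperbolic plane. Theorem 3.3 adapts their counting argument, with a second loss in the role of the noise. Criscitiello and Boumal [8], [9] obtained $\Omega(\zeta/\log\zeta)$ for deterministic methods with exact first-order oracles. Han [12] extended this to deterministic higher-order methods. Wu et al. [10] and Criscitiello [11] proved the tight deterministic bound $\Omega(\zeta/\varepsilon^2)$ in high dimension, so the factor $\sqrt\zeta$ in the g-convex regret is necessary for deterministic learners.

These exact-oracle bounds use specially built g-convex functions and give no bound for mixtures. Indeed, Theorem 3.4 shows that the rate of [10], [11] fails for mixtures. Theorem 4.3 obtains the rate of [8], [12] within Tyler's problem itself, and against randomized methods.

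## II. Problem Formulation

### A. Online Optimization

In round $t\in[T]$, the learner picks $x_t\in X$, possibly at random. The environment then picks $f_t$ and reveals $f_t(x_t)$ and a subgradient $g_t$ at $x_t$. Performance is measured by the expectation of
$$\mathrm{Regret}_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in X}\sum_{t=1}^T f_t(u).$$
In Section III the environment may use $x_t$ when choosing $f_t$. Against a deterministic learner, this is the same as fixing the losses in advance. In Section IV the loss is fixed in advance for all learners.

### B. Riemannian Optimization

Let $M$ be a Hadamard manifold. For $w\in T_xM$ and $\mu>0$, put
$$Q^\mu_{x,w}(u)=-\frac{|w|^2}{2\mu}+\frac\mu2\,d^2\big(\mathrm{Exp}_x(-w/\mu),u\big).$$
As $\mu\to0$, this converges pointwise to the scaled Busemann function $Q^0_{x,w}=B_{x,w}$ [2, Prop. 1].

**Definition 2.1 (h-convex function).** Let $\mu\ge0$. A function $h$ is $\mu$-strongly h-convex if each $x$ admits an *h-subgradient* $w\in T_xM$, meaning that $h(u)-h(x)\ge Q^\mu_{x,w}(u)$ for all $u$. When $\mu=0$, we say that $h$ is h-convex.

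Distances to points and scaled Busemann functions are h-convex, and $\frac12d^2(\cdot,y)$ is $1$-strongly h-convex [2].

**Definition 2.2 (Mixture).** A $(\mu,L)$-mixture is a finite convex combination $f=\sum_i\lambda_ih_i$ of $\mu$-strongly h-convex functions, each having an h-subgradient $w_i$ of norm at most $L$ at every point of $X$. The feedback is $g=\sum_i\lambda_iw_i$. The mixture has *contamination at most $\delta$* if $\lambda_1\ge1-\delta$.

Hirai, Nieuwboer and Walter [13] proved that the squared distance is self-concordant on symmetric Hadamard manifolds. We need a variant that controls only the non-Euclidean part of the Hessian.

**Lemma 2.3 (Excess Hessian).** Let $M$ be a symmetric space with sectional curvature in $[-\kappa,0]$. Let $u\in M$, and let $\gamma$ be a geodesic with initial velocity $v$. Put $E(s)=\frac12d^2(\gamma(s),u)$ and $q=E''-|v|^2$. Then $q\ge0$ and $|q'|\le2\sqrt\kappa\,|v|\,q$.

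*Proof.* Let $c(s,t)=\mathrm{Exp}_u(t\,\mathrm{Log}_u\gamma(s))$ for $t\in[0,1]$. Put $V=\partial_tc$, $J=\partial_sc$ and $\dot J=D_tJ=D_sV$. The Jacobi field $J$ vanishes at $t=0$ and has convex norm, so $|J|\le|v|$.

With $\mathrm{Rm}$ the curvature tensor, set $S(a,b)=-\langle \mathrm{Rm}(J,a)b,J\rangle$. This form is symmetric and positive semidefinite, with $S(J,\cdot)=0$ and $S(a,a)\le\kappa|v|^2|a|^2$. The second variation formula reads
$$E''=\int_0^1\big(|\dot J|^2+S(V,V)\big)\,dt.$$
Let $W=\dot J-J/t$. Since $|W|^2=|\dot J|^2-\partial_t(|J|^2/t)$,
$$q=\int_0^1\big(|W|^2+S(V,V)\big)\,dt\ge0.$$

Now differentiate $E''$ in $s$. The field $Z=D_sJ$ vanishes at $t=0,1$, and $D_s\dot J=\dot Z+\mathrm{Rm}(J,V)J$. Because $\mathrm{Rm}$ is parallel,
$$q'=2\int_0^1\big(\langle\dot Z,\dot J\rangle-\langle \mathrm{Rm}(J,V)V,Z\rangle\big)dt+4\int_0^1S(V,\dot J)\,dt.$$
The first integral vanishes by integration by parts and the Jacobi equation. In the second, $S(V,\dot J)=S(V,W)$, and
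$$4|S(V,W)|\le4\sqrt\kappa\,|v|\,|W|\sqrt{S(V,V)}\le2\sqrt\kappa\,|v|\big(|W|^2+S(V,V)\big).\qquad\blacksquare$$

## III. Theoretical Analysis

### A. Technical Assumptions

**Assumption 3.1.** $M$ is a symmetric Hadamard manifold with curvature in $[-\kappa,0]$, where $\kappa>0$. The set $X$ is closed and g-convex, with diameter at most $D$. We write $\zeta=D\sqrt\kappa$.

**Assumption 3.2.** Every $f_t$ is a $(\mu,L)$-mixture.

Our lower bounds take $X$ to be a *hyperbolic disc*: a disc of diameter $D$ in a complete totally geodesic plane of curvature $-\kappa$. For $n\ge2$, such planes exist in $\mathbb H^n$, and in $\mathrm{SPD}(n)$ with the affine-invariant metric, where $\kappa=1/2$.

### B. Algorithm

We use ROGD as in [1], [6], with $P_X$ the metric projection:
$$x_{t+1}=P_X\big(\mathrm{Exp}_{x_t}(-\eta_tg_t)\big).$$
Only the step-size changes. With $a=2L\sqrt\kappa$, we take
$$\eta_t^{-1}=L\sqrt T/D+a\quad(\mu=0),\qquad\eta_t^{-1}=\mu t+a\quad(\mu>0).\tag{1}$$

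### C. Main Results

**Theorem 3.3 (Two components force curvature dependence).** Let $X$ be a hyperbolic disc, let $0<\delta\le1/4$, and put $\tau=\min\{T,\zeta/\log(1/\delta)\}$. Against every learner, two-component $(\mu,L)$-mixtures with weights $(1-\delta,\delta)$ can force expected regret at least

- (a) $c\,LD(\sqrt T+\tau)$, if $\mu=0$;
- (b) $c\,(L^2/\mu)(1+\log T+\tau)$, if $\mu>0$ and $L=2\mu D$.

Here $c>0$ is an absolute constant. In (b), the components are squared distances, up to scaling and additive constants.

*Proof.* Rescale so that $\kappa=1$, with $L=1$ in (a) and $\mu=1$ in (b). Let $R=D/2$. It suffices to force the Euclidean term and the term $\tau$ separately.

*The Euclidean terms.* These follow from the classical arguments. Use two equal components, centered at a random endpoint $y_t$ of a fixed diameter.

In (a), take $f_t=d(\cdot,y_t)$ with fair independent choices. The learner's expected loss is at least $RT$. By Khintchine's inequality, the better endpoint has expected loss at most $RT-R\sqrt{T/2}$.

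In (b), take $f_t=\frac12d^2(\cdot,y_t)$, using a coin whose bias is drawn uniformly from $[0,1]$. Projecting $x_t$ onto the diameter does not increase its loss. Before round $t$, the expected posterior variance of the bias is $1/(6(t+1))$. Hence round $t$ contributes at least $R^2/(3(t+1))$ against the true mean.

These bounds also cover $\tau$ when $R<4$, so assume $R\ge4$.

*The construction.* Draw $u$ uniformly from the boundary circle of $X$. In round $t$, draw $w_t$ uniformly from the unit disc tangent to the plane at $x_t$. In cases (a) and (b), respectively, use
$$f_t=(1-\delta)\,d(\cdot,u)+\delta B_{x_t,w_t},\qquad f_t=\tfrac{1-\delta}2d^2(\cdot,u)+\tfrac\delta2d^2\big(\cdot,\mathrm{Exp}_{x_t}(-Rw_t/4)\big).$$
Subtract a constant so that $f_t(x_t)=0$. These are admissible mixtures, and their reported values carry no information.

Put $r_t=d(x_t,u)$. The triangle inequality gives, respectively,
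$$f_t(x_t)-f_t(u)\ge r_t/2,\qquad f_t(x_t)-f_t(u)\ge r_t(r_t-R/4)/4.\tag{2}$$

*The learner stays far from $u$.* Two boundary points at central angle $\theta$ are at distance $d$, where $\sinh(d/2)=\sinh R\,\sin(\theta/2)$. If $d\le R$, then $\theta\le\pi e^{-R/2}$. So any fixed point is within $R/2$ of $u$ with probability at most $e^{-R/2}$.

The vector $g_t$ lies in the tangent disc of radius $1$ in (a), and of radius $2R$ in (b). Given $u$, $x_t$ and the past, it is uniform on a subdisc of relative area at least $(\delta/8)^2\ge\delta^5$. Compare with the experiment in which each $g_t$ is uniform on the whole disc. There, $x_t$ is independent of $u$. The likelihood ratio after $t-1$ rounds is at most $\delta^{-5(t-1)}$. Therefore
$$\Pr(r_t\le R/2)\le\delta^{-5(t-1)}e^{-R/2}\le e^{-R/4}<\tfrac12\qquad\text{for }t\le1+\frac{R}{20\log(1/\delta)}.$$

By (2), each such round contributes at least $R/8$ in expectation in (a). In (b) it contributes at least $\frac12(R^2/32-R^2/256)$. In all later rounds, make both components equal to the first, so that the contribution is nonnegative. $\blacksquare$

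Next we show that the additive term is the whole price. Curvature enlarges the error of a gradient step, but it also lifts each Busemann support above its linearization. Lemma 2.3 lets the second effect pay for the first.

**Theorem 3.4 (Regret for mixtures).** Under Assumptions 3.1 and 3.2, ROGD with step-size (1) satisfies
$$\mathrm{Regret}_T\le LD(\sqrt T+\zeta)\quad(\mu=0),\qquad\mathrm{Regret}_T\le\frac{L^2}{2\mu}(1+\log T)+LD\zeta\quad(\mu>0).$$

*Proof.* Fix $x,u\in X$ and put $U=\mathrm{Log}_xu$. For $v\in T_xM$, let $q_v$ be the function of Lemma 2.3 along $s\mapsto\mathrm{Exp}_x(-sv)$. Then $A(v)=q_v(0)$ is a positive semidefinite quadratic form. For $0<s\le\infty$, define
$$e_s(v)=\int_0^s(1-r/s)\,q_v(r)\,dr.$$
Taylor's formula gives
$$\tfrac12d^2(\mathrm{Exp}_x(-sv),u)=\tfrac12|U|^2+s\langle v,U\rangle+\tfrac12s^2|v|^2+s\,e_s(v).\tag{3}$$
Taking $s=1/\mu$, and passing to the limit when $\mu=0$, we get
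$$Q^\mu_{x,w}(u)=\langle w,U\rangle+\tfrac\mu2|U|^2+e_{1/\mu}(w).\tag{4}$$

For $|v|\le L$, Lemma 2.3 yields $e^{-ar}A(v)\le q_v(r)\le e^{ar}A(v)$. The inequality $\tanh(y/2)\le y/2$ implies
$$\frac{e^{-y}-1+y}{y}\ge\frac y{2+y}\quad(y>0),\qquad\frac{e^y-1-y}y\le\frac y{2-y}\quad(0<y<2).$$
Integrating the bounds on $q_v$ and taking $y=as$ therefore gives
$$e_s(v)\ge\frac{A(v)}{2/s+a},\qquad\text{and}\qquad e_s(v)\le\frac{A(v)}{2/s-a}\ \text{ if }as<2.$$
Suppose $1/\eta\ge\mu+a$. Since $A$ is convex, $g=\sum_i\lambda_iw_i$ satisfies
$$e_\eta(g)\le\frac{A(g)}{2/\eta-a}\le\sum_i\lambda_i\frac{A(w_i)}{2\mu+a}\le\sum_i\lambda_i\,e_{1/\mu}(w_i).\tag{5}$$

Let $x^+=P_X(\mathrm{Exp}_x(-\eta g))$. Average the h-subgradient inequalities, apply (4), (5) and (3), and use that $P_X$ is nonexpansive. This gives
$$f(x)-f(u)\le\Big(\frac1{2\eta}-\frac\mu2\Big)d^2(x,u)-\frac1{2\eta}d^2(x^+,u)+\frac\eta2|g|^2.\tag{6}$$
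This is the one-step inequality of [1], now valid for mixtures. Summing over $t$ bounds the regret by $D^2/(2\eta)+\eta L^2T/2$ when $\mu=0$. When $\mu>0$, the bound is $aD^2/2+\sum_tL^2/(2\mu t)$. Substituting (1) finishes the proof. $\blacksquare$

**Theorem 3.5 (Small contamination).** In addition to Assumptions 3.1 and 3.2, suppose that $M$ has constant curvature $-\kappa$, that $\mu=0$, and that every loss has contamination at most $\delta\le1/4$. Then ROGD with a suitable constant step-size has regret $O(LD(\sqrt T+\zeta/\log(1/\delta)))$.

*Proof.* Normalize $\kappa=L=1$. By Theorem 3.4, we may assume that $\delta$ is below a small absolute constant. We prove
$$e_\eta(g)\le\sum_i\lambda_ie_\infty(w_i)\qquad\text{for }\eta=\tfrac18\log(1/\delta).\tag{7}$$
Since $e_s$ is nondecreasing in $s$, (6) then holds for all smaller steps. The step-size $(\sqrt T/D+8/\log(1/\delta))^{-1}$ gives the theorem.

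If $u=x$, both sides of (7) vanish. Otherwise, let $v^\perp$ be the part of $v$ orthogonal to $U$. The formula for the Hessian of the distance and the hyperbolic law of sines give
$$q_v(s)=|v^\perp|^2\sinh^2|U|\;\psi\big(d(\mathrm{Exp}_x(-sv),u)\big),\qquad\psi(r)=\frac{r\coth r-1}{\sinh^2r}.$$
Applying Lemma 2.3 to nearly radial geodesics shows that $|(\log\psi)'|\le2$.

Write $g=g_0+g_1$ with $g_0=\lambda_1w_1$. Then $|g_1|\le\delta$ and $A(g_1)\le\delta\sum_{i\ge2}\lambda_iA(w_i)$. For $s\le\eta$, the points $\mathrm{Exp}_x(-sg)$ and $\mathrm{Exp}_x(-sg_0)$ are within distance $\delta\sinh\eta$. So the corresponding values of $\psi$ differ by a factor of at most $1+\sqrt\delta$. Both are at most $e^{2\eta}\psi(|U|)=\delta^{-1/4}\psi(|U|)$. Using
$$|g^\perp|^2\le(1+\sqrt\delta)|g_0^\perp|^2+2\delta^{-1/2}|g_1^\perp|^2,$$
we obtain $q_g(s)\le q_{g_0}(s)+3\delta^{1/4}A(g_0)+2\delta^{-3/4}A(g_1)$. Hence
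$$e_\eta(g)\le e_\eta(g_0)+2\eta\delta^{1/4}A(g_0)+\eta\delta^{1/4}\sum_{i\ge2}\lambda_iA(w_i).$$

On the other side, $e_\infty(w_i)\ge A(w_i)/2$ and $\lambda_1e_\infty(w_1)=e_\infty(g_0)$. For $\eta\ge1$,
$$e_\infty(g_0)-e_\eta(g_0)\ge A(g_0)\int_0^\infty\min\{1,s/\eta\}\,e^{-2s}ds\ge\frac{A(g_0)}{5\eta}.$$
Thus (7) holds once $\eta\ge1$ and $10\eta^2\delta^{1/4}\le1$, which is the case for small $\delta$. $\blacksquare$

**Remark 3.6.** Regret never exceeds $LDT$. On a hyperbolic disc, the minimax regret therefore has the following orders.

| Losses | Minimax regret |
|---|---|
| h-convex (upper bound from [1]) | $LD\sqrt T$ |
| contamination $\delta\le1/4$, in $\mathbb H^n$ | $LD(\sqrt T+\min\{T,\zeta/\log(1/\delta)\})$ |
| all $(0,L)$-mixtures | $LD(\sqrt T+\min\{T,\zeta\})$ |
| all $(\mu,L)$-mixtures with $L=2\mu D$ | $(L^2/\mu)(1+\log T+\min\{T,\zeta\})$ |

In particular, for any fixed $\delta>0$, the best curvature-independent bound is linear in $T$.

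## IV. Tyler's $M$-Estimator on the SPD Manifold

The environment of Theorem 3.3 reacts to the learner and changes the loss in every round. We now remove both features, using the first test problem of [1].

Identify $z=x+iy$ in the upper half-plane with the determinant-one matrix $\Sigma$ given by
$$\Sigma^{-1}=\frac1y\begin{pmatrix}1&-x\\-x&x^2+y^2\end{pmatrix}.$$
After halving the affine-invariant metric tensor, this is an isometry with $\mathbb H^2$ of curvature $-1$. The rescaling changes neither $LD$ nor $\zeta$. Tyler's loss $\log(\mathbf a^\top\Sigma^{-1}\mathbf a)$ for the sample $\mathbf a=(\xi,1)^\top$ is the unit Busemann function
$$b_\xi(z)=\log\big(|z-\xi|^2/y\big).$$
A finitely supported probability measure $\nu$ on $\mathbb R$ defines the *weighted Tyler objective* $F_\nu=\int b_\xi\,d\nu(\xi)$, which is a $(0,1)$-mixture.

Let $X$ be the ball of radius $R$ about the identity $z=i$, so that $D=\zeta=2R$. A *query of order $p$* may be made anywhere in $\mathbb H^2$. It returns the exact value of $F_\nu$ and all its derivatives up to order $p$. The answer at $z$ is determined by the integrals $\nu(\phi)$ of the test functions
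$$\phi(\xi)=\log|z-\xi|,\quad\mathrm{Re}\,(z-\xi)^{-r},\quad\mathrm{Im}\,(z-\xi)^{-r}\qquad(1\le r\le p).\tag{8}$$

### A. Lower Bound

The objective is analytic, so it cannot be modified locally. Instead, we hide a heavy cluster of samples behind nested layers of light samples with random weights. Comparison with truncated instances is a standard device for randomized lower bounds [14]. Random perturbations are also used to mask exact answers in [15].

**Lemma 4.1.** Let $k=2(p+1)N$ and $m=32k^2$. Let $I$ be a real interval of length $2\ell$, with equally spaced grid $s_0,\dots,s_m$ including its endpoints. Let $\Lambda\phi\in\mathbb R^{m+1}$ be the vector of grid values of $\phi$ minus their mean. Suppose $\phi$ is in the span of the functions (8) for at most $N$ points $z$, each at Euclidean distance at least $k\ell$ from $I$. Then
$$\ell\max_I|\phi'|\le2m\,|\Lambda\phi|.$$

*Proof.* We have $\phi'=P/Q$, where $Q(\xi)=\prod_z|z-\xi|^{2(p+1)}$ and $P$ are real polynomials of degree at most $k$. On $I$ we have $|Q'/Q|\le1/\ell$, so $\max_IQ\le e^2\min_IQ$.

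Let $\|\cdot\|$ be the supremum norm on $I$. Markov's inequality $\|P'\|\le k^2\|P\|/\ell$ gives
$$\|\phi''\|\le(e^2k^2+1)\|\phi'\|/\ell\le8k^2\|\phi'\|/\ell.$$
Hence $|\phi'|\ge\|\phi'\|/2$ throughout a grid cell containing a maximizer of $|\phi'|$. Across that cell, $\phi$ changes by at least $\ell\|\phi'\|/m$. This change is at most $\sqrt2\,|\Lambda\phi|$. $\blacksquare$

**Lemma 4.2.** Let $\alpha,\sigma$ be linear functionals, $\Lambda$ a linear map into a Euclidean space, and $G$ a standard Gaussian vector in that space. An observer adaptively picks a bounded number of tests $\phi_j$ and sees
$$\alpha(\phi_j)+\theta\,\sigma(\phi_j)+\langle\Lambda\phi_j,G\rangle.$$
Suppose $|\sigma(\phi)|\le\beta|\Lambda\phi|$ on the span of every sequence of tests the observer can pick. Then the transcripts for $\theta=0$ and $\theta=1$ are within total variation distance $\beta/2$.

*Proof.* Subtract $\alpha$, and apply Gram–Schmidt to the tests as they arrive, using the form $\langle\Lambda\cdot,\Lambda\cdot\rangle$. A residual test of norm zero is annihilated by $\sigma$, and can be dropped. Given the past, each remaining normalized test $\tilde\phi_j$ has answer distributed as $\mathcal N(\theta\sigma(\tilde\phi_j),1)$. Bessel's inequality gives $\sum_j\sigma(\tilde\phi_j)^2\le\beta^2$. By the chain rule, the relative entropy is at most $\beta^2/2$. Pinsker's inequality finishes the proof. $\blacksquare$

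**Theorem 4.3 (A fixed Tyler objective is hard).** Let $N,p\ge1$ and $R\ge64N\log(12(p+1)N)$. For every randomized method making $N$ queries $z_1,\dots,z_N$ of order $p$, there is a probability measure $\nu$ with $O(p^2N^3)$ atoms such that $F_\nu$ attains its global minimum in $X$ and
$$\Pr\big(F_\nu(z_t)-\min F_\nu\ge R/8\ \text{ for all }t\le N\big)\ge0.9.$$

*Proof.* We draw $\nu$ from a distribution that does not depend on the method. By averaging, it suffices to treat deterministic methods. The draw may occasionally be a signed measure. We count that as a failure, and let the method act arbitrarily on answers for which it is undefined.

*Step 1: the instance.* Take $k,m$ from Lemma 4.1, and put $\epsilon=m^{-4}$ and $\ell_j=\epsilon^{2j}$. The hypothesis gives $R\ge200$ and $\ell_N\ge e^{-R/4}$. Let $\omega_1,\dots,\omega_N$ be independent and uniform on $[-1,1]$, and put
$$c_j=\sum_{r\le j}\epsilon^{2r-1}\omega_r,\qquad I_j=[c_j-\ell_j,\,c_j+\ell_j].$$
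For $j'>j$, the interval $I_{j'}$ lies within $2\epsilon\ell_j$ of $c_j$. In particular, the intervals are nested.

Let $G_1,\dots,G_N\in\mathbb R^{m+1}$ be standard Gaussian vectors, independent of each other and of $\omega$. Let $\bar G_j$ be the mean of the coordinates of $G_j$. Let $\rho_j$ put mass
$$\frac1{m+1}+\sqrt\epsilon\,(G_{j,r}-\bar G_j)$$
on the $r$th grid point of $I_j$. Each $\rho_j$ has total mass one. Let $\mathcal P$ be the event that all these masses are nonnegative. Chebyshev's inequality gives $\Pr(\mathcal P^c)\le N(m+1)^3\epsilon$.

Put $y_0=e^{7-R}\le\ell_N$, and write $[\xi]$ for the unit mass at $\xi$. The instance and its truncations, for $0\le t<N$, are
$$\nu=\frac3{10}\big([c_N-y_0]+[c_N]+[c_N+y_0]\big)+\frac1{10N}\sum_{j=1}^N\rho_j,$$
$$\nu_t=\Big(1-\frac t{10N}\Big)[c_t]+\frac1{10N}\sum_{j=1}^t\rho_j.$$

*Step 2: each query uncovers at most one layer.* Call $z_t$ a *hit* if $|z_t-c_t|<(k+1)\ell_t$. Let $H_t$ be the event that $z_t$ is the first hit.

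Suppose the method is run on $\nu_t$. Then $z_{t+1}$ is independent of $\omega_{t+1}$, so $H_{t+1}$ has probability at most $(k+1)\epsilon$. For $t=0$, the same holds for the run on $\nu$.

For $t\ge1$, we compare the runs on $\nu$ and $\nu_t$. Condition on $\omega$ and on all $G_j$ with $j\ne t$, and suppose that $\rho_j\ge0$ for all $j>t$. Stop each run after $t$ answers, or earlier at a hit, which is left unanswered. The stopped transcript determines whether $H_{t+1}$ occurs. Every answered query is at Euclidean distance at least $k\ell_t$ from $I_t$.

The measure $\sigma=\nu-\nu_t$ does not depend on $G_t$. It moves at most unit mass from $c_t$ by at most $2\epsilon\ell_t$. So Lemma 4.1, applied on $I_t$, gives
$$|\sigma(\phi)|\le2\epsilon\ell_t\max_{I_t}|\phi'|\le4\epsilon m\,|\Lambda\phi|$$
for every $\phi$ in the span of the answered tests.

In both runs, the random part of the answer to $\phi$ is $\frac{\sqrt\epsilon}{10N}\langle\Lambda\phi,G_t\rangle$. Lemma 4.2 therefore applies with $\beta=40mN\sqrt\epsilon=40N/m$. For the run on $\nu$, we conclude that
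$$\Pr(\mathcal P\cap H_{t+1})\le(k+1)\epsilon+20N/m.$$
Since $m\ge512N^2$, the probability that $\mathcal P$ fails or some query hits is at most
$$N(m+1)^3\epsilon+N(k+1)\epsilon+20N^2/m<0.1.$$
Outside this event, $\nu$ is a probability measure and $|z_t-c_N|\ge\ell_N\ge e^{-R/4}$ for all $t$.

*Step 3: such queries have large loss.* Let $u=c_N+iy_0$, so that $d(i,u)\le R-6$. Suppose $d(z,u)=r$, and let $\theta$ be the angle at $u$ between $z$ and $\xi$. Then
$$b_\xi(z)-b_\xi(u)=\log\big(e^r\sin^2(\theta/2)+e^{-r}\cos^2(\theta/2)\big).$$
This is always at least $-r$, and it is at least $r-2$ when $\theta\ge\pi/4$.

Seen from $u$, the three heavy atoms are at mutual angles of at least $\pi/2$. So at least two of them have $\theta\ge\pi/4$, and
$$F_\nu(z)-F_\nu(u)\ge\tfrac3{10}(r-4)-\tfrac1{10}r=(r-6)/5.$$
Thus $F_\nu$ attains its minimum within distance $6$ of $u$, and hence in $X$.

Finally, $b_{c_N}(z)\ge\log|z-c_N|$ and $b_{c_N}(u)=7-R$. Since $b_{c_N}$ is $1$-Lipschitz, $d(z_t,u)\ge3R/4-7$. The optimality gap of $z_t$ is therefore at least $(3R/4-13)/5\ge R/8$. $\blacksquare$

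**Corollary 4.4 (Several queries per round).** Let $R\ge64\log(12(p+1))$. Allow $K$ queries of order $p$ per round, the first of them at the played point. For every randomized learner, some constant sequence of weighted Tyler losses forces expected regret
$$\Omega\Big(LD\min\Big\{T,\frac{\zeta}{K\log(p\zeta)}\Big\}\Big).$$
Conversely, under Assumptions 3.1 and 3.2 with $\mu=0$, $K$ gradients per round suffice for regret $LD(\sqrt T+\zeta/K)$.

*Proof.* The largest admissible $N$ in Theorem 4.3 is $\Omega(\zeta/\log(p\zeta))$. The first $\min\{T,\lceil N/K\rceil\}$ plays are among the first $N$ queries, and all other plays have nonnegative regret.

For the converse, take $K$ ROGD steps on $f_t$, with $1/\eta=KL\sqrt T/D+a$. After $j$ of these steps, the loss is at least $f_t(x_t)-j\eta L^2$. Averaging (6) over the $K$ steps and summing over $t$ bounds the regret by $D^2/(2K\eta)+K\eta L^2T/2$. $\blacksquare$

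### B. Matching Upper Bound

The logarithm in Theorem 4.3 belongs to the problem. A fixed measure has little mass at most scales, and at those scales one gradient justifies a step of length about $\log R$.

**Theorem 4.5.** Fix $0<\varepsilon<1/4$, and let $R$ be sufficiently large in terms of $\varepsilon$. There is a deterministic method that, for every $\nu$, uses $O_\varepsilon(R/\log R)$ first-order queries and finds $z\in\mathbb H^2$ with $F_\nu(z)\le\min_XF_\nu+5\varepsilon R$.

*Proof.* The gradient at $z=x+iy$ determines $S(z)=\int(\xi-z)^{-1}d\nu(\xi)$, and hence
$$P(x,y)=y\,\mathrm{Im}\,S(z)=\int\frac{y^2}{(\xi-x)^2+y^2}\,d\nu(\xi).$$
Let $c+iy_*$ minimize $F_\nu$ on $X$. Then $|c|\le e^R$ and $e^{-R}\le y_*\le e^R$. The function $\alpha(y)=P(c,y)\in[0,1]$ is nondecreasing, and
$$y\,\partial_yF_\nu(c+iy)=2\alpha(y)-1.\tag{9}$$

Call $z$ *accepted* if $P(x,y)\ge\frac12$, which one query tests. For the analysis, call a height $y$ *live* if $y\ge y_*$ and $\alpha(y)\ge\frac12+\varepsilon$. Every height above a live height is live. With $C=2/\sqrt\varepsilon$, two facts hold at a live height.

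1. If $z$ is accepted, then $|x-c|\le Cy$. Otherwise every $\xi$ is farther than $Cy/2$ from $x$ or from $c$, which gives $P(x,y)+P(c,y)<1+\varepsilon$.
2. If $|x-c|\le\varepsilon y$, then $z$ is accepted, because $|\partial_xP|\le1/y$.

*The method.* Start at $ie^R$, and let $h=\lfloor\frac15\log R\rfloor$. A phase starting at $z=x+iy$ computes
$$\hat c=x+y\,\mathrm{Re}\,S(z)/\mathrm{Im}\,S(z).$$
If $\hat c+iye^{-h}$ is accepted, the method jumps there. Otherwise it makes $h$ short moves. A short move from $x+iy$ tests a grid of spacing at most $\varepsilon y/e$ in $[x-Cy,x+Cy]$, at height $y/e$, and goes to an accepted point. The method stops when there is no such point, or when its query budget is spent. It returns the best point queried.

Call a phase *regular* if its target height $ye^{-h}$ is live. The regular phases come first, and there are at most $2R/h$ of them. By facts 1 and 2, they never get stuck and they preserve $|x-c|\le Cy$.

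*Most jumps succeed.* Consider a regular phase with $\alpha(y)-\alpha(y/e)\le R^{-1/2}$. By monotonicity of $\alpha$, all but at most $\sqrt R$ regular phases satisfy this. Translate and dilate so that $c=0$ and $y=1$. We have
$$\frac1{\xi-z}+\frac1{z(1+\xi^2)}=\frac\xi{1+\xi^2}\Big(1+\frac{1+z^2}{z(\xi-z)}\Big),$$
and the last factor is $O_\varepsilon(1)$. Also,
$$(1-e^{-2})\int\frac{\xi^2}{(1+\xi^2)^2}\,d\nu\le\alpha(1)-\alpha(1/e)\le R^{-1/2}.$$
By Cauchy–Schwarz, $S(z)=-\alpha(1)/z+O_\varepsilon(R^{-1/4})$. The main term has imaginary part at least $1/(2+2C^2)$, and by itself would give $\hat c=0$. Hence $|\hat c|=O_\varepsilon(R^{-1/4})\le\varepsilon e^{-h}$, and the jump is accepted.

The regular phases thus use $O_\varepsilon(R/h+h\sqrt R)=O_\varepsilon(R/\log R)$ queries. We take this as the budget.

*Accuracy.* Let $z=x+iy$ be the starting point of the first phase that is not regular, and put $y'=\max\{y_*,ye^{-h}\}$. Either $y'=y_*$, or $\alpha<\frac12+\varepsilon$ on $[y_*,y']$. In both cases, (9) gives $F_\nu(c+iy')\le\min_XF_\nu+4\varepsilon R$. Since $d(z,c+iy')\le C+h\le\varepsilon R$, the claim follows. $\blacksquare$

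**Remark 4.6.** Take $\varepsilon=1/50$. Theorems 4.3 and 4.5 show that reaching accuracy $LD/20$ on planar weighted Tyler objectives takes $\Theta(\zeta/\log\zeta)$ queries. This holds for every fixed derivative order, with or without randomization.

## V. Conclusions

The curvature independence established in [1] requires feedback from individual h-convex losses. Once two losses are added before the gradient is reported, every learner pays an additive term of order $LD\min\{T,\zeta\}$. On symmetric spaces, damped ROGD pays no more than this. For a fixed Tyler objective, the query cost falls by exactly a logarithmic factor, and neither randomization nor derivatives of any fixed order reduce it further. Theorem 3.4 uses the symmetry of $M$ through Lemma 2.3, and we leave open the minimax regret for mixtures on Hadamard manifolds that are not symmetric.
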